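# Stationary Points and Local Maxima of the Likelihood of Weakly Modulated Poisson Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

*Abstract*—The likelihood of a hidden Markov model is often multimodal, which is the reason for preferring simulated annealing to the EM algorithm. We ask which stationary points remain when the model is correct and the record is infinitely long. The model is the $s$-state Poisson hidden Markov model, with intensities written $\lambda+\delta x_i$. Its true transition matrix is assumed positive.

Call a parameter regular if its intensities are distinct and its autocovariance has full order. Suppose that the true parameter is regular, and fix a compact set of regular parameters. For every $s$ and all small $\delta$, we prove that the truth is, up to labels, the only stationary point in this set with a positive transition matrix. For $s=2$, the set contains no false local maximum at all. For every $s\ge3$, in contrast, there is an open set of true parameters for which the limiting likelihood has at least $\max\{2,(\lceil s/2\rceil-1)!\}$ inequivalent local maxima when $\delta$ is small. Started near a false one, EM never escapes. Annealing by data augmentation then needs a time exponential in the record length, for every nonincreasing schedule of temperatures at most one. When the true regimes are independent, uniqueness of the stationary point with positive transitions and distinct intensities holds for every $\delta$, without compactness.

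*Index Terms*—Baum–Welch algorithm, data augmentation, hidden Markov models, local maxima, simulated annealing.

## I. INTRODUCTION

The parameters of a hidden Markov model (HMM) are usually fitted by the EM, or Baum–Welch, algorithm [2], which may stop at a false stationary point. Andrieu and Doucet [1] associate this difficulty mainly with short records. They propose a simulated annealing algorithm based on data augmentation, prove that it converges to the maximum a posteriori (MAP) estimate, and find that it improves on EM for a four-state Poisson model. Their theorem gives no useful bound on the running time. Whether EM suffices for long records, and whether annealing is affordable when it does not, both depend on the shape of the limiting likelihood.

Classical theory describes the global maximum of this function [3], [4], and the guarantees for Baum–Welch in [5] hold in a neighborhood of it. Other maxima have been studied experimentally [6], [7]. For mixtures, the corresponding question was raised by Srebro [8], and Jin *et al.* [9] found false maxima for three Gaussian components with fixed weights. For Gaussian ARMA models, Åström and Söderström [10] proved that there are none. We know of no published counterpart of their theorem for HMMs with an arbitrary number of states.

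We obtain such a counterpart for the Poisson model of [1] when the intensities are close together, and we show that it fails on the boundary of the parameter set.

- For any number of states, a given compact set of regular parameters contains no false stationary point with positive transitions once the modulation is weak enough. With two states it contains no false local maximum (Theorem 1).
- For independent regimes, uniqueness among parameters with positive transitions and distinct intensities needs neither weak modulation nor compactness (Theorem 2).
- With three or more states, false maxima exist for an open set of weakly modulated sources, and their number can grow factorially (Theorem 3). They trap both EM and the algorithm of [1] (Theorem 4).

The proof of Theorem 1 rests on the identity $s^2=1+2(s-1)+(s-1)^2$. The $s^2$ parameters can be exchanged for the mean, $2(s-1)$ parameters of a rational spectrum, and $(s-1)^2$ parameters on which the third cumulant depends *linearly*. To leading order, the likelihood compares these three quantities separately. The spectral part has no false stationary point, by the degree count of [10], and the other two parts are convex. The remaining obstruction is that transition probabilities must be nonnegative.

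The reduction of a likelihood to moment matching at low signal-to-noise ratio is known for Gaussian mixtures [11]–[13], and two-state HMMs close to independence are treated in [14]. The counting of sign changes in Theorem 2 is a classical method for mixtures [15].

We do not settle the case of dependent regimes with strong modulation. Theorem 1 also says nothing about stationary points that leave every compact set of regular parameters as the modulation vanishes.

Section II states the problem. Section III introduces the coordinates and expands the likelihood. Section IV studies its stationary points, and Section V gives the consequences for algorithms. Notation is collected in Appendix A, the prediction filter is studied in Appendix B, and the other proofs are in Appendix C.

## II. MODEL AND PROBLEM FORMULATION

### A. Model Structure

Let $r_k$ be a stationary Markov chain on $\{1,\dots,s\}$, $s\ge2$, with transition matrix $P$ and invariant distribution $\pi$. Given the chain, the observations are independent and

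$$y_k\sim \mathrm{Poisson}(\lambda+\delta x_{r_k}).\tag{1}$$

Here $\lambda>0$ is a reference level and $\delta>0$ is the depth of modulation. Every Poisson HMM can be written in this way.

The parameter is $\theta=(P,x)$. It belongs to the convex set $\Theta$ on which $P$ is primitive and $x\in\mathbb R^s$, and the intensities are required to be positive. The data are generated by $\theta^*=(P^*,x^*)$. Two parameters are *equivalent* if they differ by a relabeling of the states.

### B. Bayesian Model

For finite records, the initial distribution $\pi_0$ is an additional parameter. As in the simulations of [1], $\pi_0$ and the rows of $P$ have uniform priors. The intensities have independent Gamma priors with shape at least one, and they may be constrained to be ordered.

### C. Objectives

For $\mathbf y_N=(y_1,\dots,y_N)$, put

$$\ell(\theta)=\lim_{N\to\infty}\frac1N\,\mathbb E\ln p(\mathbf y_N\mid\theta),\qquad D(\theta)=\ell(\theta^*)-\ell(\theta)\ge0 .$$

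A *stationary point* is a parameter with positive $P$ at which $\nabla\ell=0$. These are the interior fixed points of Baum–Welch with infinite data. A local maximum of $\ell$ on $\Theta$, where $P$ may have zero entries, is *false* if $D>0$ there. We want to determine the stationary points and the false local maxima.

## III. EXPANSION OF THE LIKELIHOOD

### A. Cumulant Coordinates

Let $\kappa_1,\kappa_2,\kappa_3$ be the first three joint cumulants of the process $x_{r_k}$, regarded as functions of the time indices. Write $m=\kappa_1$, $c(k)=\kappa_2(0,k)$, $\tilde x=x-m\mathbf 1$ and $n=s-1$.

We say that $\theta$ has *full order* if the Hankel matrix $H=[c(i+j)]_{0\le i,j<n}$ is invertible. It is *regular* if, in addition, the $x_i$ are distinct. Both conditions are open.

Suppose that $\theta$ has full order. Since $c(k)=\sum_i\pi_i\tilde x_i(P^k\tilde x)_i$, the vectors $\mathbf 1,\tilde x,P\tilde x,\dots,P^{n-1}\tilde x$ form a basis of $\mathbb R^s$. The last $n$ of them span $\{f:\pi f=0\}$. In this basis,

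$$P=\begin{pmatrix}1&0\\0&A\end{pmatrix},\qquad \operatorname{diag}(\tilde x)=\begin{pmatrix}0&b^t\\ e&B\end{pmatrix},\tag{2}$$

where $A$ is a companion matrix and $e=(1,0,\dots,0)^t$. Let $\xi\in\mathbb R^{2n}$ consist of $b$ and the last column of $A$. Our coordinates are

$$z(\theta)=(m,\xi,B)\in\mathbb R^{s^2}.$$

For $j,k\ge0$, (2) gives

$$c(k)=b^tA^ke,\qquad \kappa_3(0,j,j+k)=b^tA^jBA^ke.\tag{3}$$

Conversely, $b=(c(0),\dots,c(n-1))^t$, the last column of $A$ is $H^{-1}(c(n),\dots,c(2n-1))^t$, and

$$B=H^{-1}[\kappa_3(0,j,j+k)]_{0\le j,k<n}.\tag{4}$$

**Lemma 1:** At a regular point $\theta$, the differential of $z$ is invertible. Every parameter of full order with the same coordinates is equivalent to $\theta$.

### B. The Expansion

**Assumption 1:** The matrix $P^*$ is positive and $\theta^*$ is regular.

For symmetric, translation-invariant functions of $j$ time indices, set

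$$\langle\kappa,\kappa'\rangle_j=\frac1{j!\,\lambda^j}\sum_{\mathbf k\in\mathbb Z^j:\ \max_ik_i=0}\kappa(\mathbf k)\kappa'(\mathbf k).$$

We write $\Delta$ for the value of a quantity at $\theta^*$ minus its value at $\theta$.

**Proposition 1:** Under Assumption 1, uniformly on every compact set of parameters of full order,

$$D(\theta)=\bigl(1+O(\delta)\bigr)\,\frac12\sum_{j=1}^3\delta^{2j}\|\Delta\kappa_j\|_j^2 .\tag{5}$$

The error in (5) is relative. The third term therefore determines $D$ whenever the first two vanish.

## IV. STUDY OF THE STATIONARY POINTS

### A. Uniqueness Under Weak Modulation

The first step adapts the argument of [10] to the spectrum of $x_{r_k}$.

**Lemma 2:** Let Assumption 1 hold, and let $K$ be a compact set of parameters of full order. For each $\theta\in K$ there is $v_\xi\in\mathbb R^{2n}$ such that

$$|v_\xi|\le C|\Delta\xi|,\qquad \langle\Delta\kappa_2,\partial_{v_\xi}\kappa_2\rangle_2\ge\|\Delta\kappa_2\|_2^2/C .$$

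**Proposition 2:** Let Assumption 1 hold, and let $K$ be a compact set of regular parameters. For all small $\delta$ and every $\theta\in K$, there is a direction $v$ such that

$$\partial_v\ell(\theta)\ge D(\theta)/C .$$

If $s=2$, then $v$ can be chosen so that $\theta+tv\in\Theta$ for small $t>0$.

**Theorem 1:** Let $s\ge2$, let Assumption 1 hold, and let $K$ be a compact set of regular parameters. There is $\delta_0>0$ such that the following statements hold for $0<\delta<\delta_0$.

1. Every stationary point in $K$ is equivalent to $\theta^*$.
2. If $s=2$, then $K$ contains no false local maximum.
3. Suppose that $P$ is positive and $x_1<\dots<x_s$ throughout $K$, and that $\theta^*$ is interior to $K$. Fix $\pi_0$. Almost surely, for all large $N$, the log-posterior has exactly one stationary point in $K$, and this point maximizes it over $K$.

### B. Independent Regimes

**Theorem 2:** Suppose that $P^*$ is positive with equal rows and that the true intensities are distinct. For every $\delta$, every stationary point with distinct intensities is equivalent to $\theta^*$.

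The fitted transition matrix is not assumed to have equal rows. This is part of the conclusion.

### C. False Maxima

We next construct an autocovariance whose realizations by Markov chains fall into many disconnected classes. For $s\ge3$, put

$$J=\max\{2,(\lceil s/2\rceil-1)!\}.$$

**Lemma 3:** There are regular parameters $\theta_1^\circ,\dots,\theta_J^\circ$ with positive transition matrices and a common value $\xi^\circ$ of $\xi$, with the following property. For some $\eta>0$, the set

$$\{\theta\text{ of full order}:|\xi-\xi^\circ|\le\eta\}$$

carries a locally constant function $\tau$, invariant under relabeling, such that $\tau(\theta_j^\circ)=j$.

**Theorem 3:** For every $s\ge3$ there is a nonempty open set of parameters $\theta^*$, satisfying Assumption 1, for which the following holds. There are disjoint compact sets $K_1,\dots,K_J\subset\Theta$, invariant under relabeling, with $\theta^*\in K_1$. There is also a constant $C_0$ such that, for all small $\delta$ and with $d=C_0\delta^6$:

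1. $\min_{K_j}D<d$ for every $j$;
2. $D>10d$ on the boundary of each $K_j$ relative to $\Theta$;
3. $\min_{K_j}D\ge\delta^6/C_0$ for $j\ge2$.

Consequently, $\ell$ has at least $J$ inequivalent local maxima, of which at least $J-1$ are false.

**Remark 1:** Fix $\epsilon>0$. By Theorem 1, when $\delta$ is small enough, every local maximum in $K_2,\dots,K_J$ has either a zero transition probability or two values $x_i$ within $\epsilon$ of each other. This is so although $P^*$ is positive.

## V. APPLICATIONS

### A. Annealing by Thinning

Suppose that the counts come from a Poisson HMM with arbitrary intensities $x_i^*$. Keep each event with probability $\delta$, and add independent $\mathrm{Poisson}(\lambda)$ counts. The resulting record follows (1) with the same $\theta^*$.

Thinning thus gives a family of criteria with a common global maximizer. Raising the likelihood to a power leaves all its stationary points in place. Sufficient thinning, in contrast, removes all false stationary points from a given compact set of regular parameters, for every source satisfying Assumption 1. Theorem 3 shows that it need not remove all false maxima.

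### B. EM and Annealing by Data Augmentation

In this subsection and its proof, $\theta$ includes $\pi_0$. At iteration $i$, the algorithm of [1] draws a hidden path from $p(\mathbf r_N\mid\mathbf y_N,\theta)$. It then draws $\theta'$ from $p(\cdot\mid\mathbf y_N,\mathbf r_N)$ and accepts it with probability

$$\min\left\{1,\left[\frac{p(\theta'\mid\mathbf y_N)}{p(\theta\mid\mathbf y_N)}\right]^{1/T(i)-1}\right\}.$$

This kernel preserves the density proportional to $p(\cdot\mid\mathbf y_N)^{1/T(i)}$ [1, Lemmas 1 and 2]. The choice $T\equiv1$ gives the usual Gibbs sampler.

**Theorem 4:** In the setting of Theorem 3, fix a small $\delta$ and $j\ge2$, and let $V_j=\{\theta\in K_j:D(\theta)<d\}$. There is $c_0>0$ such that, almost surely, the following statements hold for all large $N$.

1. The set $K_j$ contains no MAP estimate.
2. The EM algorithm for the posterior, started in $V_j$, never leaves $K_j$.
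3. Start the annealing algorithm from a fixed bounded density on $V_j$. For every nonincreasing schedule with values in $(0,1]$, the probability of leaving $K_j$ within $i$ iterations is at most $ie^{-c_0N}$.

**Remark 2:** Every $V_j$ contains a model with exactly the mean and autocovariance of the source. Fitting these two quantities therefore does not select the correct starting region.

## VI. CONCLUSION

Under weak modulation, the regular stationary points of a Poisson HMM likelihood behave like those of an ARMA likelihood, whatever the number of states. From three states on, the nonnegativity of the transition matrix can nevertheless create false maxima. These persist for infinite, correctly specified data, and no nonincreasing schedule with $T\le1$ lets data augmentation escape from them in subexponential time. Whether two-state models are free of false maxima at every depth of modulation is not decided here.

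## APPENDIX A: NOTATION

The letter $C$ denotes a finite constant that may change from line to line. Unless $\delta$ has been fixed, these constants and those implicit in $O(\cdot)$ depend only on $\lambda$, $\theta^*$ and the compact set under consideration. We write $a\asymp b$ when $a/C\le b\le Ca$. The Poisson probability function with mean $\lambda$ is $p_\lambda$, and

$$f(y,t)=p_{\lambda+t}(y)/p_\lambda(y)=e^{-t}(1+t/\lambda)^y .$$

## APPENDIX B: THE PREDICTION FILTER

For a fixed sequence of counts, define

$$g^{(k)}(\delta,\theta)=\ln\frac{p(y_0\mid y_{-k},\dots,y_{-1},\theta)}{p_\lambda(y_0)} .$$

Call a law of the counts *admissible* if, conditionally on some random element, they are independent Poisson variables with means at most $2\lambda$.

**Lemma 4:** Let $K\subset\Theta$ be compact and convex. For some $\delta_0>0$ and $\varrho<1$, the functions $g^{(k)}$ converge to a limit $g$, with

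$$\mathbb E\|g\|^8\le C,\qquad \mathbb E\|g^{(k)}-g\|^8\le C\varrho^k .$$

Here $\|\cdot\|$ is the $C^5$ norm on $[-\delta_0,\delta_0]\times K$. The bounds are uniform over admissible laws. They remain valid with a supremum over the initial distribution inside the expectation.

*Proof:* The prediction filter $w$ is updated by $\Psi_y(w)=wFP/(wF\mathbf 1)$, where $F=\operatorname{diag}(f(y,\delta x_i))$. At time zero, $g^{(k)}=\ln(wF\mathbf 1)$.

On row vectors with zero sum, use the norm $|u|_P=\sum_{i\ge0}\varrho_0^{-i}|uP^i|$. For $\varrho_0<1$ close to one, these norms are uniformly equivalent on $K$, and $P$ contracts $|\cdot|_P$ by the factor $\varrho_0$. Since $|\ln f(y,\delta x_i)|\le C\delta_0(1+y)$, the map $\Psi_y$ has Lipschitz constant at most

$$L(y)=\varrho_0+C\bigl(e^{C\delta_0(1+y)}-1\bigr).$$

Its derivatives of order at most six in $(w,\delta,\theta)$ are bounded by $C(1+y)^6e^{C\delta_0y}$. For any fixed exponent $q$, a small $\delta_0$ makes $\mathbb EL(y)^q$ uniformly less than one over Poisson means at most $2\lambda$.

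Each derivative of the filter in $(\delta,\theta)$ has zero sum. It obeys a linear recursion with multiplier bounded by $L(y_k)$, driven by a polynomial in derivatives of lower order. The current count is conditionally independent of the past. Induction on the order and Hölder's inequality therefore bound the required moments, uniformly in time.

The difference between two differently initialized filters obeys the same recursions, driven by differences of lower order. The same induction gives geometric decay of its moments. Only finitely many exponents $q$ are used. $\square$

By Lemma 4 and the ergodic theorem, for small $\delta$,

$$N^{-1}\ln p(\mathbf y_N\mid\pi_0,\theta)\longrightarrow\ell(\theta)=\mathbb E\ln p_\lambda(y_0)+\mathbb Eg(\delta,\theta)\tag{6}$$

almost surely in $C^2(K)$, uniformly in $\pi_0$. Since $\Theta$ is convex, these results apply to any compact subset through its convex hull.

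## APPENDIX C: PROOFS

**Proof of Lemma 1:** The second matrix in (2) has the simple real eigenvalues $\tilde x_i$. Its spectral projections, applied to the first basis vector, give the indicators of the states. Expressing the first matrix of (2) in this basis recovers $P$. This construction is a smooth left inverse of $z$ near $z(\theta)$, and it is unique up to labels. Both spaces have dimension $s^2$. $\square$

**Proof of Proposition 1:** Put

$$R=\delta|\Delta m|+\delta^2|\Delta\xi|+\delta^3|\Delta B| .$$

The powers of $A$ decay geometrically, uniformly on the compact set. By (3) and the inversion formulas following it,

$$R^2\asymp\sum_{j=1}^3\delta^{2j}\|\Delta\kappa_j\|_j^2,\qquad \delta^j|\Delta\kappa_j|_{1}\le CR,\tag{7}$$

where $|\cdot|_1$ is the $\ell^1$ norm over $\{\max_i k_i=0\}$. By Lemma 1 and compactness, we may relabel $\theta$ so that $|\theta-\theta^*|\le C|\Delta z|$.

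*Step 1: Taylor coefficients.* By Lemma 4,

$$g=\delta g_1+\delta^2g_2+\delta^3g_3+\delta^4g_4(\delta,\theta),$$

where each $g_j$ and its gradient in $\theta$ are bounded in $L^8$.

The likelihood ratio of a finite block is the expectation of $\prod_kf(y_k,\delta x_{r_k})$ over the chain. Its coefficient of $\delta^j$ is

$$\frac1{j!}\sum_{\mathbf k}\mathbb E[x_{r_{k_1}}\cdots x_{r_{k_j}}]\,Z_{\mathbf k},\qquad Z_{\mathbf k}=\partial_{t_{k_1}}\cdots\partial_{t_{k_j}}\prod_kf(y_k,t_k)\Big|_{t=0}.$$

A moment equals the corresponding cumulant plus products of lower cumulants. Take logarithms, subtract the block without $y_0$, and pass to the limit. This gives

$$g_j=\Lambda_j\kappa_j+h_j,\qquad \Lambda_j\kappa=\frac1{j!}\sum_{\max_ik_i=0}\kappa(\mathbf k)Z_{\mathbf k}.\tag{8}$$

Here $h_1=0$, $h_2$ depends on $\theta$ only through $m$, and $h_3$ depends on it only through $(m,\xi)$.

In $L^8$, we have $\Delta h_3=O(|\Delta m|+|\Delta\xi|)$. When $(m,\xi)$ is close to $(m^*,\xi^*)$, this follows by evaluating $h_3$ at $z^{-1}(m,\xi,B^*)$, which exists by Assumption 1 and Lemma 1. Otherwise it follows from boundedness. Similarly, $\Delta h_2=O(|\Delta m|)$. Hence, with $g^*=g(\delta,\theta^*)$,

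$$g^*-g=\sum_{j=1}^3\delta^j\Lambda_j\Delta\kappa_j+O(\delta R)\quad\text{in }L^8.\tag{9}$$

*Step 2: Orthogonality.* Let $\mathbb E'$ refer to the admissible law in which the past has its true distribution and $y_0$ is an independent $\mathrm{Poisson}(\lambda)$ variable.

Under $p_\lambda$, the mean of $f(y,t)f(y,t')$ is $e^{tt'/\lambda}$. Differentiating this identity shows that, for independent $\mathrm{Poisson}(\lambda)$ counts, the $\Lambda_j$ are isometries with mutually orthogonal ranges. Each product $Z_{\mathbf k}Z_{\mathbf k'}$ involves at most six counts, so its mean under $\mathbb E'$ differs by $O(\delta)$, uniformly in the indices. Thus

$$\mathbb E'[\Lambda_j\kappa\;\Lambda_l\kappa']=1_{\{j=l\}}\langle\kappa,\kappa'\rangle_j+O(\delta|\kappa|_1|\kappa'|_1).\tag{10}$$

*Step 3: Conclusion.* Given the past, both $e^g$ and $e^{g^*}$ have mean one under $\mathbb E'$. Therefore

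$$D=\mathbb E'\bigl[e^{g^*}(g^*-g)-e^{g^*}+e^g\bigr]=\tfrac12\mathbb E'\bigl[(g^*-g)^2e^\zeta\bigr]$$

for some $\zeta$ between $g$ and $g^*$. Since $|\zeta|\le C\delta(1+y_0)$, (7), (9) and (10) give (5). $\square$

**Proof of Lemma 2:** Write $\sum_{k\ge0}c(k)w^k=q(w)/a(w)$, where $a(w)=\det(I-wA)$, $\deg q\le n-1$ and $q(0)=c(0)$. The spectral density is then $\Phi=W/U$, with

$$U=|a|^2,\qquad W=q\bar a+\bar qa-c(0)|a|^2$$

evaluated at $w=e^{\mathrm i\omega}$. The terms of degree $n$ in $W$ cancel. Hence $U$ and $W$ are cosine polynomials of degrees at most $n$ and $n-1$, respectively.

Every derivative of $\Phi$ with respect to $\xi$ has the form $Q/U^2$, where $Q$ is a cosine polynomial of degree at most $2n-1$. These functions form a space of dimension $2n$. The differential of $\xi\mapsto\Phi$ is injective, because $\xi$ is a smooth function of $c(0),\dots,c(2n-1)$. It is therefore onto this space.

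Since $W^*U-WU^*$ has degree at most $2n-1$, we can choose $v_\xi$ with

$$\partial_{v_\xi}\Phi=\frac{W^*U-WU^*}{U^2}=\frac{U^*}{U}(\Phi^*-\Phi).$$

On $K$ we have $U^*/U\asymp1$, and $|v_\xi|$ is bounded by a constant times the $L^2$ norm of $\partial_{v_\xi}\Phi$. Parseval's identity gives both assertions. $\square$

**Proof of Proposition 2:** By Lemma 1, a direction can be specified in the coordinates $z$. Take

$$v=(\Delta m,\ v_\xi,\ \Delta B+E),$$

where $v_\xi$ comes from Lemma 2 and $E$ is any matrix of size $O(|\Delta\xi|)$.

Since $\kappa_3$ is linear in $B$, we have $\partial_v\kappa_3=\Delta\kappa_3+O(|\Delta\xi|)$ in $\ell^1$. The function $h_2$ does not depend on $(\xi,B)$, and $h_3$ does not depend on $B$. It follows from (8) that, in $L^8$,

$$\partial_vg=\delta\Lambda_1\Delta\kappa_1+\delta^2\Lambda_2\partial_{v_\xi}\kappa_2+\delta^3\Lambda_3\Delta\kappa_3+O(\delta R).$$

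Differentiating $\mathbb E'e^g=1$ gives $\partial_v\ell=\mathbb E'[(e^{g^*}-e^g)\partial_vg]$. By (9) and (10),

$$\partial_v\ell=\delta^2\|\Delta\kappa_1\|_1^2+\delta^4\langle\Delta\kappa_2,\partial_{v_\xi}\kappa_2\rangle_2+\delta^6\|\Delta\kappa_3\|_3^2+O(\delta R^2).$$

By Lemma 2 and (7), this is at least $R^2/C$ for small $\delta$. Since $D\asymp R^2$, the first assertion follows.

Now let $s=2$ and $x_1<x_2$. Then $A$ is the second eigenvalue $\rho$, $B=\tilde x_1+\tilde x_2$, and

$$\pi_2=\frac12\left(1-\frac{B}{\sqrt{B^2+4c(0)}}\right),\qquad P_{ii}=\rho+(1-\rho)\pi_i .$$

Thus each diagonal entry is a smooth function $h(\xi,B)$, monotone in $B$, with $|\partial_Bh|\ge1/C$ on compact sets.

A primitive $2\times2$ matrix has at most one zero entry, and that entry is diagonal. If $h(\xi,B)=0$, then

$$h(\xi,B^*)\ge h(\xi^*,B^*)-C|\Delta\xi|\ge-C|\Delta\xi|.$$

Hence $\partial_Bh\cdot\Delta B\ge-C|\Delta\xi|$. A suitable $E=O(|\Delta\xi|)$ therefore makes $\partial_vh\ge0$, so that $\theta+tv\in\Theta$ for small $t>0$. $\square$

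**Proof of Theorem 1:** By Proposition 1 and Lemma 1, $D(\theta)>0$ on $K$ unless $\theta$ is equivalent to $\theta^*$. Statements 1 and 2 then follow from Proposition 2.

For statement 3, the relation $D\asymp R^2$ shows that the Hessian of $\ell$ at $\theta^*$ is negative definite. By (6), for large $N$ the log-posterior is strictly concave in a fixed small ball around $\theta^*$, and its maximum over $K$ is interior to this ball. On the rest of $K$, $\nabla\ell$ is bounded away from zero. By (6) again, the log-posterior has no stationary point there. $\square$

**Proof of Theorem 2:** Let $\theta$ be a stationary point with distinct intensities $\lambda_i$, and put $F(y)=\operatorname{diag}(p_{\lambda_i}(y))$.

*Step 1: The rows of $P$ are equal.* Let $\alpha$ be the filter for $r_0$ given the counts up to time zero. Let $\beta$ be the normalized limit of $F(y_1)PF(y_2)P\cdots\mathbf 1$. Both limits exist because $P$ is positive [4, Corollary 1]. Differentiate the matrix product for the likelihood term by term. Each term is bounded, so in the limit

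$$\partial_{\dot P}\ell=\mathbb E\,\frac{\alpha\dot P\beta}{\alpha P\beta}.$$

Take $w=(\mathbb E\alpha)P$ and $\dot P=\mathbf 1w-P$. The observations are independent, so $\alpha$ and $\beta$ are independent. Jensen's inequality, conditionally on $\beta$, gives

$$\partial_{\dot P}\ell=\mathbb E\,\frac{w\beta}{\alpha P\beta}-1\ge0,$$

with equality only if $\alpha P\beta=w\beta$ almost surely.

The vector $\beta$ is proportional to $F(y_1)\beta'$, where $\beta'$ is positive and independent of $y_1$. The matrices $F(y)$ span the diagonal matrices, so the support of $\beta$ spans $\mathbb R^s$. Hence $\alpha P=w$ almost surely. It follows that $\alpha\propto wF(y_0)$, and so $wF(y)(P-\mathbf 1w)=0$ for all $y$. Since $w$ is positive, $P=\mathbf 1w$.

*Step 2: The mixtures agree.* Let $p$ and $p^*$ be the fitted and true marginal laws. Stationarity in the weights and intensities gives

$$\sum_{y\ge0}\frac{p^*(y)-p(y)}{p(y)}\,\frac{\psi(y)}{y!}=0\tag{11}$$

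for every $\psi$ in the span of the $2s$ functions $\lambda_i^t$ and $t\lambda_i^t$.

By Rolle's theorem, a nonzero such $\psi$ has at most $2s-1$ real zeros, counted with multiplicity. If $p\ne p^*$, the same bound holds for the sum $\phi(t)$ of at most $2s$ exponentials that extends $y!\,(p^*(y)-p(y))$.

Choose $\psi\ne0$ to vanish at the zeros of $\phi$ in $[0,\infty)$, with their multiplicities, and at enough negative points to make $2s-1$ zeros in all. It then has no other zero. The product $\phi\psi$ has constant sign on $[0,\infty)$ and is nonzero at large integers, which contradicts (11). Thus $p=p^*$, and linear independence of exponentials identifies the parameters. $\square$

**Proof of Lemma 3:** *Step 1: Construction.* Put $k=\lceil s/2\rceil$, and divide the states into cells indexed by $i\in\mathbb Z/k\mathbb Z$. Each cell is a pair $(i,\pm1)$, except for one singleton $(0,0)$ when $s$ is odd. Let $n_i$ be the size of cell $i$. Assign the numbers

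$$10k,\ 20k,\ \dots,\ 10k\lfloor s/2\rfloor\tag{12}$$

to the pairs in any order, writing $\gamma_i$ for the number given to cell $i$. Set $\gamma_0=0$ if cell $0$ is a singleton. For small $\varepsilon>0$, define the stochastic matrix

$$\bar P_{(i,\sigma),(j,\sigma')}=\frac{(1-\varepsilon)1_{\{j=i\}}+\varepsilon1_{\{j=i+1\}}}{n_j}+1_{\{j=i\}}\frac{\sigma\sigma'}2(-1+\varepsilon\gamma_i).$$

Its invariant law is $\pi(i,\sigma)=1/(kn_i)$. Put

$$P=(1-\varepsilon^2)\bar P+\varepsilon^2\mathbf 1\pi,\qquad x_{(i,\sigma)}=u_i+\sigma .$$

Choose $u$ with mean zero so that the entries of $x$ are distinct and the normalized Fourier coefficients $\hat u_1,\dots,\hat u_{k-1}$ are nonzero. With $\omega=e^{2\pi\mathrm i/k}$, for $t\ge0$,

$$c(t)=(1-\varepsilon^2)^t\left[\sum_{l=1}^{k-1}|\hat u_l|^2(1-\varepsilon+\varepsilon\omega^l)^t+\frac1k\sum_{\text{pairs }i}(-1+\varepsilon\gamma_i)^t\right].$$

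This is a sum of $s-1$ distinct exponentials with nonzero coefficients. By the Vandermonde factorization of $H$, the parameter is regular. The autocovariance is unchanged if the numbers (12) are permuted or if $u$ is replaced by $-u$.

*Step 2: Rigidity of the spectrum.* Let $Q$ be any stochastic matrix whose eigenvalues can be matched with those of $P$ to within $\varepsilon^2$. Then $|\det Q|\ge1-C\varepsilon$. By Hadamard's inequality, every row of $Q$ has Euclidean norm at least $1-C\varepsilon$. Each row is therefore within $O(\varepsilon)$ of a coordinate vector, and these vectors are distinct. Thus

$$Q=\Pi+\varepsilon G,$$

where $\Pi$ is a permutation matrix and $G$ is bounded. The eigenvalues of $\Pi$ are $1$ and $-1$, with multiplicities $k$ and $\lfloor s/2\rfloor$. Its cycles consequently form cells of the sizes used in Step 1.

Give the two states of each pair opposite signs $\sigma_a$, and set

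$$G^+_{ij}=\frac1{n_i}\sum_{a\in i,\,b\in j}G_{ab},\qquad G^-_{ij}=\frac12\sum_{a\in i,\,b\in j}\sigma_a\sigma_bG_{ab},$$

where $G^-$ is indexed by the pairs. These are the compressions of $G$ to the two eigenspaces of $\Pi$. Hence $Q$ is similar to a block diagonal matrix with blocks $\pm I+\varepsilon G^\pm+O(\varepsilon^2)$. Moreover, $G^+$ has zero row sums and nonnegative off-diagonal entries, and $|G^-_{ij}|\le G^+_{ij}$ for $i\ne j$.

Consider any limit of $(G^+,G^-)$ as $\varepsilon\to0$. The limit $G^+$ has eigenvalues $\omega^l-1$, $0\le l<k$, and the limit $G^-$ has the eigenvalues (12).

Suppose that $k\ge3$, and put $S=I+G^+$. Then

$$0=\operatorname{tr}S^2=\sum_iS_{ii}^2+\sum_{i\ne j}S_{ij}S_{ji}.$$

All terms are nonnegative, so the diagonal of $S$ vanishes and $S$ is stochastic. Since $|\det S|=1$, it is a permutation matrix. Its eigenvalue $1$ is simple, so it is a single $k$-cycle.

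If $k=2$, then $\operatorname{tr}G^+=-2$. In both cases, the Gershgorin discs of $G^-$ have radii at most two. A connected union of these discs has diameter at most $4k$, so it contains at most one of the numbers (12). By Gershgorin's theorem it consists of one disc. Thus each $G^-_{ii}$ is within two of one of the numbers (12), and different pairs receive different numbers.

*Step 3: The invariant.* These conclusions hold for every limit. They therefore hold with an arbitrarily small error, uniformly in $Q$, once $\varepsilon$ is small. Fix such an $\varepsilon$. Name each pair by the number in (12) nearest to $G^-_{ii}$, and name the singleton zero. For $k\ge3$, call $j$ the successor of $i$ if $G^+_{ij}>1/2$. Cells, names and successors are locally constant functions of $Q$.

For $k\ge3$, let $\tau$ record the cyclic order of the names. Step 1 realizes all $(k-1)!$ orders.

For $k=2$, the eigenvalue of $Q$ near $1-2\varepsilon$ is real and simple. Let $\phi$ be the component of $x$ in its eigenspace. It is nonzero at a parameter of full order, because $\tilde x$ is a cyclic vector in (2). It takes both signs, since $\pi\phi=0$, and it varies by $O(\varepsilon)\max|\phi|$ within a cell. Its two cell averages therefore differ. Let $\tau$ record the name of the cell with the larger average. The choices $u$ and $-u$ realize both values.

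Finally, $\xi$ determines the spectrum continuously. We may therefore choose $\eta$ so that Step 2 applies whenever $|\xi-\xi^\circ|\le\eta$. $\square$

**Proof of Theorem 3:** Decrease $\eta$ so that, on the closed ball $|\xi-\xi^\circ|\le\eta$, the matrix $A$ is stable and $H$ is invertible.

Take $\theta^*$ close to $\theta_1^\circ$, up to an arbitrary translation of $x$, with $|\xi^*-\xi^\circ|<\eta/2$. By Lemma 1, there are parameters $\theta_1=\theta^*,\theta_2,\dots,\theta_J$ with coordinates $(m^*,\xi^*,B_j)$ and $\tau(\theta_j)=j$. For $M>\max_j|B_j|$, define

$$K=\{\theta\text{ of full order}:|m-m^*|\le1,\ |\xi-\xi^\circ|\le\eta,\ |B|\le M\},$$

and put $K_j=K\cap\{\tau=j\}$.

We first check that $K$ is compact. By (2), $x$ is bounded on $K$. At any limit point, $P$ has the simple eigenvalue $1$ and no other eigenvalue on the unit circle. Hence $\pi$ and $c$ converge, and the limiting $H$ is invertible. A chain with $s'$ recurrent states has Hankel rank at most $s'-1$. All $s$ states are thus recurrent, and the limit belongs to $K$. Since $\tau$ is locally constant, each $K_j$ is compact too.

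On the boundary of $K_j$ relative to $\Theta$, one of the three inequalities defining $K$ is an equality.

By (5), $D(\theta_j)<C_1\delta^6$ for small $\delta$, where $C_1$ does not depend on $M$. By Lemma 1, a parameter whose coordinates are close to $z(\theta^*)$ has $\tau=1$. Hence $|\Delta z|$ is bounded below on $K_j$ for $j\ge2$, independently of $M$. By (3)–(5), $D\ge\delta^6/C_2$ on these sets for small $\delta$, with $C_2$ independent of $M$. Taking $C_0=\max(C_1,C_2)$ proves statements 1 and 3.

By (4), $\|\kappa_3\|_3\ge|B|/C$ uniformly over the ball of values of $\xi$. Choose $M$ so large that $\|\Delta\kappa_3\|_3^2>40C_0$ whenever $|B|=M$. On this part of the boundary, (5) gives $D>10d$ for small $\delta$. On the other parts, it gives $D\ge\delta^4/C>10d$. This proves statement 2.

The minimum of $D$ over $K_j$ is consequently attained in its interior relative to $\Theta$, at a local maximum of $\ell$. $\square$

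**Proof of Theorem 4:** Put

$$L(\theta)=\ln p(\mathbf y_N\mid\theta)-N\ell(\theta^*),\qquad F(\theta)=L(\theta)+\ln p(\theta).$$

We work throughout in the support of the prior, which is convex. By (6), for large $N$, both $|L+ND|$ and $|F-L|$ are smaller on $K$ than any prescribed positive multiple of $N$. Statement 1 follows by comparing $K_j$ with $\theta^*$. We also obtain

$$F>-2dN\ \text{ on }V_j,\qquad L,F<-9dN\ \text{ on }\partial K_j.\tag{13}$$

*Step 1: EM.* The complete-data log-posterior is concave in $(\pi_0,P,x)$. The EM auxiliary function is therefore at least its initial value along the segment joining two successive iterates. By the EM inequality, the same is true of $F$. By (13), these segments cannot meet $\partial K_j$. This proves statement 2.

*Step 2: Proposals rarely cross the boundary.* Let $\mathcal G=\{\theta\in K_j:F(\theta)>-3dN\}$, and fix $\theta\in\mathcal G$.

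Let $t$ be the sufficient statistic of the imputed path. It consists of the first state, the transition counts, and the sum of the observations in each state. Since $\sum_ky_k\le CN$, it takes at most $N^C$ values. Except with probability $N^Ce^{-dN}$, the imputed value therefore satisfies

$$p(\mathbf y_N,t\mid\theta)\ge e^{-dN}p(\mathbf y_N\mid\theta).\tag{14}$$

Let $\theta''$ range over a fixed compact set of positive volume. The points $(1-1/N)\theta+\theta''/N$ have prior mass at least $N^{-C}$. At these points, each initial or transition probability is at least $1-1/N$ times its value at $\theta$, and the intensities change by $O(1/N)$. The complete-data likelihood there is thus at least a constant times its value at $\theta$. Hence $p(\mathbf y_N,t)\ge N^{-C}p(\mathbf y_N,t\mid\theta)$.

By Bayes' formula, except with probability $N^Ce^{-dN}$, the proposal then satisfies

$$p(\mathbf y_N,t\mid\theta')\ge e^{-dN}p(\mathbf y_N,t\mid\theta).\tag{15}$$

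The function $\ln p(\mathbf y_N,t\mid\cdot)$ is concave and bounds the log-likelihood from below. By (14) and (15), $L\ge L(\theta)-2dN>-6dN$ on the whole segment from $\theta$ to $\theta'$. By (13), $\theta'\in K_j$.

*Step 3: The chain rarely descends.* We compare the law of the chain with the current Gibbs measure, in the spirit of [16]. Let

$$\nu_i(d\theta)=\exp\bigl[(F(\theta)+3dN)/T(i)\bigr]\,d\theta .$$

The kernel at iteration $i$ preserves $\nu_i$, and $\nu_i\le\nu_{i+1}$ on $\mathcal G$. By (13) and $T(1)\le1$, the initial law is at most $Ce^{-dN}\nu_1$.

By induction, the law of the $i$th iterate, restricted to the event that all earlier iterates lie in $\mathcal G$, is at most $Ce^{-dN}\nu_i$. The density of $\nu_i$ is at most one on $K_j\setminus\mathcal G$. A first exit into this set thus has probability at most $Ce^{-dN}$ per iteration.

By Step 2, a first exit from $\mathcal G$ to the complement of $K_j$ has probability at most $2N^Ce^{-dN}$ per iteration. Summing over the iterations proves statement 3 with $c_0=d/2$. $\square$
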